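# A Kreiss Matrix Theorem for Time-Varying Coupled Gradient Descent and Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Jacobian of coupled gradient descent changes from step to step, so its transient amplification is the norm of a product of different matrices. The Kreiss matrix theorem controls only powers of one matrix. We extend it to arbitrary products from any bounded family of $n\times n$ matrices. If the joint spectral radius of the $\varepsilon$-neighbourhood of the family is at most $1+K\varepsilon$ for all $\varepsilon>0$, then every product has norm at most $C_nK^{n-1}$. The exponent $n-1$ is optimal, whereas the exponent for one matrix is $1$. Under the corresponding resolvent condition, the worst amplification lies between $K^{n-1}$ and $(n^cK)^{n-1}$ for an absolute constant $c$.

For block-triangular dynamics with $L$ levels, the sharp exponent is $L-1$. In particular, a joint Kreiss constant determines the worst transient of time-varying leader–follower gradient descent up to a factor polynomial in $n$, independently of the horizon and the spectral gap. As a further consequence, the joint spectral radius is Lipschitz at a compact set where it is positive if and only if that set has an extremal norm.

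**Keywords:** Kreiss matrix theorem, pseudospectra, joint spectral radius, coupled gradient descent, switched systems, transient amplification

## 1. Introduction

Bilevel and two-time-scale methods update several groups of parameters together. Curvature changes along the trajectory and step sizes follow schedules, so the linearized error obeys

$$
e_t=J_te_{t-1},\qquad J_t=\begin{bmatrix}A_t&B_t\\ C_t&D_t\end{bmatrix}\in\mathcal J, \tag{1}
$$

where $\mathcal J$ is the family of Jacobians that can occur. When $J_t$ is constant, its Kreiss constant determines the largest transient up to a factor $en$. Ariq (2026) uses this to study coupled gradient descent. The time-varying estimate in that paper (Proposition 23) loses a Kreiss factor at every step. The paper leaves open a joint theory based on joint spectral radii or on gains along the time axis (Section 8 and Remark 25).

The individual Kreiss constants cannot supply such a theory. For $0<\gamma<1$, consider

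$$
J_\pm=\gamma\begin{bmatrix}1&0\\ \pm1&-1\end{bmatrix},\qquad J_\pm^2=\gamma^2I,\qquad J_+J_-=\gamma^2\begin{bmatrix}1&0\\2&1\end{bmatrix}.
$$

Each matrix has Kreiss constant at most $2$, but alternating them amplifies errors by order $1/(1-\gamma)$. We therefore attach Kreiss constants to the whole family and prove a Kreiss matrix theorem for them.

**Why this matters.** The classical theorem converts information about asymptotic growth under perturbation into a bound that holds at all times. For products, boundedness is delicate. Growth can be unbounded and yet sublinear, and no Jordan form is available to detect it. We show that sensitivity to perturbation always detects it, with a bound that is uniform over all families of a given dimension.

**Contributions.**

1. A horizon-free bound for time-varying $L$-level cascades, with the sharp exponent $L-1$ (Theorems 5 and 6).
2. A Kreiss matrix theorem for arbitrary bounded families, with the sharp exponent $n-1$ (Theorem 8).
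3. A characterization of the Lipschitz points of the joint spectral radius (Corollary 9).
4. A global bound for nonlinear coupled gradient descent, and a law relating polynomial growth to Hölder sensitivity (Corollaries 10 and 11).

**Technical overview.** The Kreiss conditions bound products on average, either over cyclic rotations or over pairs of times. To obtain a uniform bound, we choose a diagonal scaling in which all products are bounded in terms of $n$. We then show that a large ratio between consecutive weights can always be reduced.

The main step compares average and maximal transfer across one cut of this scaling. A trajectory with large transfer can be divided into many pieces. By finite dimensionality, one piece can be approximately undone by a linear combination of shorter products. This closes a loop to which the average bound applies. Each of the $n-1$ cuts costs one factor of the Kreiss constant. A chain of couplings on widely separated time scales shows that every factor is needed.

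## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbb B$ is the closed unit ball of $\mathbb C^{n\times n}$. A *family* is a nonempty bounded set $\mathcal J\subset\mathbb C^{n\times n}$. A *word* is a finite sequence of its members, which we also identify with their product. The empty word is $I$. For a sequence $J_1,J_2,\ldots$ put $\Phi(t,s)=J_t\cdots J_{s+1}$. Define

$$
a_t(\mathcal J)=\sup_{J_1,\ldots,J_t\in\mathcal J}\|\Phi(t,0)\|,\qquad M(\mathcal J)=\sup_{t\ge0}a_t(\mathcal J),\qquad \hat\rho(\mathcal J)=\inf_{t\ge1}a_t(\mathcal J)^{1/t}.
$$

Thus $M$ is the worst transient amplification. The joint spectral radius $\hat\rho$ also equals $\lim_t a_t^{1/t}$.

For one matrix, let $K(J)=\sup_{|z|>1}(|z|-1)\|(zI-J)^{-1}\|$. The Kreiss matrix theorem (Kreiss, 1962; LeVeque and Trefethen, 1984; Spijker, 1991) states that

$$
K(J)\le M(\{J\})\le en\,K(J). \tag{2}
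$$

The constant $K(J)$ has a pseudospectral description and a resolvent description (Trefethen and Embree, 2005). Both extend to families.

**Definition 1 (Joint pseudospectral Kreiss constant)** Put $\rho_\varepsilon(\mathcal J)=\hat\rho(\mathcal J+\varepsilon\mathbb B)$ and

$$
K_{\rm ps}(\mathcal J)=\sup_{\varepsilon>0}\frac{\rho_\varepsilon(\mathcal J)-1}{\varepsilon}.
$$

**Definition 2 (Joint resolvent Kreiss constant)** The *lift* of a word $w=(J_1,\ldots,J_T)$ is the operator $\mathsf S_w(y_0,\ldots,y_T)=(0,J_1y_0,\ldots,J_Ty_{T-1})$. Put

$$
K_{\rm res}(\mathcal J)=\sup_w\ \sup_{r>1}\,(r-1)\|(rI-\mathsf S_w)^{-1}\|.
$$

For $t\ge s$, the $(t,s)$ block of this resolvent is $r^{s-t-1}\Phi(t,s)$. The norm of the resolvent is therefore the discounted $\ell^2$ input–output gain of (1).

**Proposition 3** *Every family satisfies $1\le K_{\rm ps}\le K_{\rm res}\le M$. For a singleton $\{J\}$, both constants equal $K(J)$.*

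The problem is to bound $M$ from above.

**Related work.** Ariq and Wiest (2026) determine the exact worst transient of a constant two-level cascade with prescribed block norms. Recent refinements of (2) include Chalmoukis et al. (2025) and Nguyen-Cung and Nguyen (2026). These results concern powers of one matrix.

Operator theory can be applied to the lifts. Arnold (2026) proves growth $O(t^{1-\delta})$ for Kreiss bounded Hilbert space operators, with $\delta>0$ depending on the Kreiss constant. This approach cannot give boundedness, since even scalar weighted shifts can be Kreiss bounded with nearly linear growth (Bonilla and Müller, 2019). Our proofs also use the freedom to cut and concatenate words.

The joint spectral radius was introduced by Rota and Strang (1960). It is locally Lipschitz at irreducible families (Wirth, 2002; Kozyakin, 2010). Epperlein and Wirth (2023) prove pointwise Hölder continuity and study the map $\varepsilon\mapsto\rho_\varepsilon$. Colbrook and Stepaniants (2026) present a uniform Hölder estimate with the optimal exponent $1/n$. Those results bound sensitivity, whereas we start from sensitivity and deduce boundedness.

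Growth at $\hat\rho=1$ is studied by Guglielmi and Zennaro (2001), Protasov and Jungers (2014), and Varney and Morris (2022). Finiteness of switched $L^2$ gains is studied by Chitour et al. (2015). We know of no earlier extension of (2) to arbitrary products.

Two standard devices enter our proofs. Coordinates adapted to an extremal norm are used, for example, by Epperlein and Wirth and by Colbrook and Stepaniants. Lemma 14 is the determinant-doubling argument for barycentric spanners of Awerbuch and Kleinberg (2008).

## 3. Problem Setup

Consider leader–follower gradient descent with $C^2$ objectives and step sizes that may depend on time:

$$
x_t=x_{t-1}-\alpha_t\nabla F_t(x_{t-1}),\qquad y_t=y_{t-1}-\beta_t\nabla_yG_t(x_{t-1},y_{t-1}). \tag{3}
$$

Its Jacobians have the form (1) with $B_t=0$, $A_t=I-\alpha_t\nabla^2F_t$, $D_t=I-\beta_t\nabla^2_{yy}G_t$ and $C_t=-\beta_t\nabla^2_{yx}G_t$. If each objective is smooth and convex in its own variable, the usual step-size restriction gives $\|A_t\|,\|D_t\|\le1$. The following assumption then holds with $L=2$ and $\mu=1$.

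**Assumption 4 ($L$-level cascade)** *All members of $\mathcal J$ are block lower triangular for one orthogonal decomposition of $\mathbb C^n$ into $L\ge2$ nonzero subspaces. Every diagonal block of every word has norm at most $\mu$.*

Necessarily $\mu\ge1$. We do not assume symmetry, commutativity, slow variation or a spectral gap. Section 5 removes Assumption 4 as well.

## 4. Core Theory: Time-Varying Cascades

**Theorem 5 (Joint Kreiss bound for cascades)** *There is an absolute constant $c$ such that, under Assumption 4,*

$$
M\le\big((n\mu)^cK_{\rm res}\big)^{L-1}\qquad\text{and}\qquad M\le\big(e^{cn^2\log^2(n\mu)}K_{\rm ps}\big)^{L-1}.
$$

*In particular, two-level families with $\|A\|,\|D\|\le1$ satisfy*

$$
K_{\rm res}\le M\le n^cK_{\rm res}. \tag{4}
$$

**Theorem 6 (Lower bound)** *Let $L\ge2$ and $K>1$. Consider finite families of real lower triangular $L\times L$ matrices with diagonal entries in $[0,1)$ and $K_{\rm res}\le K$. The supremum of $M$ over these families is at least $(2K/e)^{L-1}$.*

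The proofs are in Appendices A–D.

**Remark 7** Since $K_{\rm ps}\le K_{\rm res}$, the exponent $L-1$ is optimal in both bounds of Theorem 5. The examples are gradient methods: a matrix $J$ of this kind is one unit step in which player $i$ descends the strongly convex quadratic $\frac12(1-J_{ii})z_i^2-z_i\sum_{j<i}J_{ij}z_j$ in the variable $z_i$.

## 5. Beyond Cascades: Arbitrary Families

The main theorem allows two-way feedback of any size.

**Theorem 8 (Kreiss matrix theorem for products)** *There is an absolute constant $c$ such that every family in dimension $n\ge2$ satisfies*

$$
K_{\rm res}\le M\le(n^cK_{\rm res})^{n-1},\qquad K_{\rm ps}\le M\le\big(e^{cn^2\log^2n}K_{\rm ps}\big)^{n-1}. \tag{5}
$$

*Conversely, for every $K>1$, the supremum of $M$ over finite real families with $K_{\rm res}\le K$ is at least $K^{n-1}$.*

For fixed $n$, the worst amplification is therefore $\Theta_n(K^{n-1})$ under either condition. For a fixed resolvent constant $K>1$, its logarithm is between $\Omega(n)$ and $O(n\log n)$. Time variation thus causes an exponential loss compared with (2).

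An *extremal norm* for $\mathcal J$ is a vector norm in which every member has operator norm at most $\hat\rho(\mathcal J)$. When $\hat\rho>0$, one exists exactly when $M(\mathcal J/\hat\rho)<\infty$. Indeed, one can then take $\sup_w\|wx\|$ over the words of $\mathcal J/\hat\rho$.

**Corollary 9 (Lipschitz points of the joint spectral radius)** *Let $\mathcal J$ be compact with $\hat\rho(\mathcal J)>0$. The following are equivalent.*

*(a) $\mathcal J$ has an extremal norm.*

*(b) $\rho_\varepsilon(\mathcal J)=\hat\rho(\mathcal J)+O(\varepsilon)$ as $\varepsilon\to0$.*

*(c) $|\hat\rho(\mathcal J')-\hat\rho(\mathcal J)|=O(d_H(\mathcal J',\mathcal J))$ as compact sets $\mathcal J'\subset\mathbb C^{n\times n}$ tend to $\mathcal J$ in the Hausdorff distance $d_H$.*

The new implication is (b)$\Rightarrow$(a). Unbounded growth, however slow, destroys Lipschitz continuity.

## 6. Finite-Horizon Error: Scaling Laws for Non-Stationary Dynamics

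Because arbitrary products are allowed, the bounds extend beyond local linearization.

**Corollary 10 (Global bound for coupled gradient descent)** *Suppose the Jacobians of (3), at all points and times, lie in a two-level family $\mathcal J$ with $\|A\|,\|D\|\le\gamma$, where $\gamma>0$. For every $r\ge\gamma$, any two trajectories $z_t=(x_t,y_t)$ and $z_t'$ satisfy*

$$
\|z_t-z_t'\|\le n^cK_{\rm res}(\mathcal J/r)\,r^t\,\|z_0-z_0'\|.
$$

The uniformity of the theorems also gives information when $M$ is infinite.

**Corollary 11 (Growth and Hölder sensitivity)** *Let $\hat\rho(\mathcal J)=1$, $n\ge2$ and $\sigma\ge0$. Take $L=n$, or any $L$ for which Assumption 4 holds. Then*

$$
a_t=O(t^\sigma)\ \Longrightarrow\ \rho_\varepsilon-1=O(\varepsilon^{1/(1+\sigma)})\ \Longrightarrow\ a_t=O(t^{(L-1)\sigma}).
$$

*For two-level cascades, the first two conditions are therefore equivalent.*

## 7. Discussion

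Pseudospectral information continues to control transients when the Jacobian varies, provided it is taken jointly over the family. With two levels, the dependence on the Kreiss constant remains linear. Each further level can contribute another factor, because switching can activate couplings one after another on time scales that no single discount rate sees together.

**Limitations.**

(i) *Constants.* We have not optimized $c$. We do not know whether the factor $e^{cn^2\log^2n}$ in (5) can be made polynomial, or whether $n^c$ can be made constant.

(ii) *Complex perturbations.* As in the classical theory, $K_{\rm ps}$ allows complex perturbations of real matrices. We do not prove a version restricted to real perturbations.

(iii) *Worst-case switching.* A particular training run may realize much less than $M$.

(iv) *Computation.* Boundedness of all products of a pair of rational matrices is undecidable (Blondel and Tsitsiklis, 2000). By Theorem 8, so is finiteness of either joint Kreiss constant.

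## References

A. H. Ariq. Pseudospectral bounds for transient amplification in coupled gradient descent. *4th Workshop on High-dimensional Learning Dynamics*, 2026.

A. H. Ariq and D. Wiest. Transient amplification in cascaded gradient methods: Exact minimax laws and tracking without resonance. arXiv:2606.04031, 2026.

L. Arnold. Polynomial gaps below linear growth for Kreiss bounded semigroups and operators. arXiv:2608.13397, 2026.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74:97–114, 2008.

V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems & Control Letters*, 41:135–140, 2000.

J. Bochi. Inequalities for numerical invariants of sets of matrices. *Linear Algebra and its Applications*, 368:71–81, 2003.

A. Bonilla and V. Müller. Kreiss bounded and uniformly Kreiss bounded operators. arXiv:1912.07931, 2019.

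N. Chalmoukis, G. Tsikalas, and D. Yakubovich. Operators with small Kreiss constants. arXiv:2512.10025, 2025.

Y. Chitour, P. Mason, and M. Sigalotti. A characterization of switched linear control systems with finite $L_2$-gain. arXiv:1509.03818, 2015.

M. J. Colbrook and G. Stepaniants. Numerical linear algebra, explained: Twenty problem resolutions. arXiv:2611.40370, 2026.

J. Epperlein and F. Wirth. The joint spectral radius is pointwise Hölder continuous. arXiv:2311.18633, 2023.

N. Guglielmi and M. Zennaro. On the asymptotic properties of a family of matrices. *Linear Algebra and its Applications*, 322:169–192, 2001.

V. Kozyakin. An explicit Lipschitz constant for the joint spectral radius. *Linear Algebra and its Applications*, 433:12–18, 2010.

H.-O. Kreiss. Über die Stabilitätsdefinition für Differenzengleichungen die partielle Differentialgleichungen approximieren. *BIT*, 2:153–181, 1962.

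R. J. LeVeque and L. N. Trefethen. On the resolvent condition in the Kreiss matrix theorem. *BIT*, 24:584–591, 1984.

T. Nguyen-Cung and B. T. Nguyen. Inertia-sensitive Kreiss bounds for $J$-selfadjoint matrices. arXiv:2608.29823, 2026.

V. Yu. Protasov and R. M. Jungers. Resonance and marginal instability of switching systems. arXiv:1411.0497, 2014.

G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indagationes Mathematicae*, 22:379–381, 1960.

M. N. Spijker. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. *BIT*, 31, 1991.

L. N. Trefethen and M. Embree. *Spectra and Pseudospectra*. Princeton University Press, 2005.

J. Varney and I. D. Morris. On marginal growth rates of matrix products. arXiv:2209.00449, 2022.

F. Wirth. The generalized spectral radius and extremal norms. *Linear Algebra and its Applications*, 342:17–40, 2002.

## Appendix A. Proof of Theorems 5 and 8: Upper Bounds

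We write $\operatorname{avg}$ for a uniform average. Two intervals $I,I'$ of nonnegative integers are *neighbouring* if they have the same cardinality $T$, with $\max I\le\min I'$ and $\max I'-\min I<4T$.

**Lemma 12 (Averaged estimates)** *For every sequence in $\mathcal J$, every $T\ge1$, and all neighbouring $I,I'$,*

$$
\operatorname*{avg}_{1\le t\le T}\|\Phi(t-1,0)\Phi(T,t)\|\le enK_{\rm ps}, \tag{6}
$$

$$
\operatorname*{avg}_{s\in I,\ t\in I'}\|\Phi(t,s)\|\le4e\sqrt n\,K_{\rm res}. \tag{7}
$$

**Proof** In each case assume that the constant is finite. Put $X_t=\Phi(t-1,0)\Phi(T,t)$, and choose $E_t\in\mathbb B$ with $\operatorname{tr}(E_tX_t)=\|X_t\|$. The polynomial

$$
\varphi(\lambda)=\operatorname{tr}\big[(J_T+\lambda E_T)\cdots(J_1+\lambda E_1)\big]
$$

satisfies $\varphi'(0)=\sum_t\|X_t\|$. Let $|\lambda|=\varepsilon=1/(TK_{\rm ps})$. The product then has spectral radius at most $\rho_\varepsilon^T\le(1+1/T)^T\le e$. Hence $|\varphi(\lambda)|\le en$, and Cauchy's estimate gives (6).

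For (7), let $T=|I|$ and $r=1+1/(4T)$. The block matrix $[r^{s-t-1}\Phi(t,s)]_{t\in I',s\in I}$ is a submatrix of a lifted resolvent, so its norm is at most $4TK_{\rm res}$. It factors through the state at time $\max I$, so its rank is at most $n$. Its Frobenius norm is therefore at most $4T\sqrt nK_{\rm res}$. Since $r^{t-s+1}\le e$, Cauchy–Schwarz gives (7). ∎

For a singleton, (6) is the upper bound in (2). For a family, the next proposition removes the averages.

**Proposition 13 (Transfer across one cut)** *Suppose all words of a family have norm at most $m$, and let $h\ge\max(2n^2,m)$. Let $P$ be an orthogonal projection, $Q=I-P$ and $\tau(X)=\|QXP\|$. Let $\eta>0$. There is an absolute constant $c_0$ with the following properties.*

*(a) Suppose $\operatorname{avg}_{1\le t\le T}\tau(\Phi(t-1,0)\Phi(T,t))\le\eta$ for all sequences and all $T$. Then every word satisfies $\tau(w)\le e^{c_0n^2\log^2h}\eta$.*

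*(b) Suppose $\operatorname{avg}_{s\in I,t\in I'}\tau(\Phi(t,s))\le\eta$ for all sequences and all neighbouring $I,I'$. Then every word satisfies $\tau(w)\le h^{c_0}\eta$.*

We prove this in Appendices B and C. We now deduce the upper bounds.

**Initial scaling.** Assume that the relevant Kreiss constant is finite. By Proposition 3 and Definition 1, $\hat\rho(\mathcal J)\le1$. For $0<r<1$, the family $r\mathcal J$ thus has bounded products. It still satisfies (6) and (7) with the constants of $\mathcal J$. It suffices to bound its products independently of $r$, and all words below are words of $r\mathcal J$.

We first find orthogonal projections $P_1,\ldots,P_L$ summing to $I$, weights $\omega_1\ge\cdots\ge\omega_L>0$, and $\mu_0\ge1$ such that

$$
\frac{\omega_i}{\omega_j}\|P_iwP_j\|\le\mu_0\qquad\text{for all words }w\text{ and all }i,j. \tag{8}
$$

Under Assumption 4, use the given decomposition, $\omega_i=M(r\mathcal J)^{-i}$ and $\mu_0=\mu$. Put $h=2n^2\mu$.

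In general, every word is a contraction for the norm $|x|_*=\sup_w\|wx\|$. John's ellipsoid theorem gives a positive definite $\Sigma$ with $\|\Sigma x\|\le|x|_*\le\sqrt n\|\Sigma x\|$. Thus $\|\Sigma w\Sigma^{-1}\|\le\sqrt n$. An orthonormal eigenbasis of $\Sigma$ gives (8) with $L=n$ and $\mu_0=\sqrt n$. Put $h=2n^2$.

In both cases, $m:=L\mu_0\le h$.

**Reducing the ratios.** According to the bound being proved, let

$$
g=e^{c_0n^2\log^2h}\,enK_{\rm ps}\qquad\text{or}\qquad g=h^{c_0}\,4e\sqrt n\,K_{\rm res}.
$$

Then $g\ge1$. For nonincreasing weights satisfying (8), put $\Sigma=\sum_i\omega_iP_i$. All conjugated words have norm at most $m$. Fix $k<L$ and let $P=P_1+\cdots+P_k$. Every matrix $X$ satisfies

$$
\tau(\Sigma X\Sigma^{-1})\le\frac{\omega_{k+1}}{\omega_k}\|X\|.
$$

Lemma 12 and Proposition 13, the latter applied to the conjugated family, give

$$
\tau(\Sigma w\Sigma^{-1})\le g\,\omega_{k+1}/\omega_k\qquad\text{for every word }w. \tag{9}
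$$

If $\omega_k/\omega_{k+1}>g$, multiply $\omega_{k+1},\ldots,\omega_L$ by $\omega_k/(g\omega_{k+1})$. The $k$th ratio becomes $g$, and the other consecutive ratios do not change. By (9), the scaled blocks with $i>k\ge j$ now have norm at most $1$. Those with $i\le k<j$ shrink, and the rest are unchanged. Thus (8) still holds.

After treating every $k$, we have $\omega_1/\omega_L\le g^{L-1}$. Consequently $\|w\|\le L\mu_0g^{L-1}$. Let $r\uparrow1$ and absorb the polynomial factors into $c$. This proves the upper bounds in both theorems. ∎

## Appendix B. Proof of Proposition 13(a): Cyclic Averages

### Conventions for Appendices B and C

Put

$$
\theta=h^{-\kappa},\qquad \nu=\lceil n^2\log_2(h^2/\theta)\rceil,
$$

where $\kappa$ is a large absolute integer. In these two appendices, $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le h^{c'}Y$ for an absolute exponent $c'$ **that does not depend on $\kappa$**. Only finitely many such exponents occur. Since $h\ge2$ and $\nu\le(\kappa+2)h^2$, we can choose $\kappa$ last so that $h^{c'}\nu\theta<1$ for all of them. In particular, deriving $1\lesssim\nu\theta$ is a contradiction.

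Let $\mathcal W_T$ be the set of words of length at most $T$, and let $f(T)=\sup_{w\in\mathcal W_T}\tau(w)$. Then $f(0)=0$. We have $f(1)\le\eta$: in (a), use a word consisting of the same matrix twice, and in (b), use $I=\{0\}$ and $I'=\{1\}$. Inserting $P+Q$ between two factors gives

$$
\tau(XY)\le\tau(X)\|Y\|+\|X\|\tau(Y),\qquad f(S+T)\le m\big(f(S)+f(T)\big). \tag{10}
$$

Write $\operatorname{aco}\mathcal Y$ for the set of finite sums $\sum c_iy_i$ with $y_i\in\mathcal Y$ and $\sum|c_i|\le1$, including the empty sum. A vector or matrix is *covered* by $\mathcal Y$ if it equals $z+e$ with $z\in h\operatorname{aco}\mathcal Y$ and $\|e\|\le\theta$.

**Lemma 14 (Covering)** *Let $y_1,\ldots,y_k$ have norm at most $m$ in a complex normed space of dimension $d\le n^2$. If no $y_i$ is covered by its predecessors, then $k\le\nu$.*

**Proof** Normalize the determinant so that its largest modulus on $d$ vectors of the unit ball is $1$. Let $V_i$ be its largest modulus on $d$ vectors chosen from $\{y_1,\ldots,y_i\}$ and the closed ball of radius $\theta/(2d)$. Then $V_0=(\theta/2d)^d$ and $V_k\le m^d$.

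Expand $y_i$ in a basis attaining $V_{i-1}$. By Cramer's rule, each coefficient has modulus at most $V_i/V_{i-1}$. If this ratio were at most $2$, the terms from the small ball would sum to norm at most $\theta$. The remaining coefficients would have total modulus at most $2d\le h$, so $y_i$ would be covered. Hence $2^k\le(2dm/\theta)^d\le(h^2/\theta)^{n^2}$. ∎

### Proof of part (a)

Let $\Lambda=2h/\theta$ and $\delta_k=\Lambda^k\eta$. We show that $\sup f\le\delta_{\nu+3}$, which has the required form. If $\delta_{\nu+2}>1$, this follows from $f\le m\le\Lambda$. Assume therefore that $\delta_{\nu+2}\le1$, and suppose for contradiction that $\sup f>\delta_{\nu+1}$.

**Step 1: Long words are approximated by short ones.** For $0\le k\le\nu+1$, let $T_k$ be the least integer with $f(T_k)>\delta_k$. By (10),

$$
\delta_k<f(T_k)\le2h\delta_k=\theta\delta_{k+1}.
$$

For some $k\le\nu$, every member of $\mathcal W_{T_{k+1}}$ is covered by $\mathcal W_{T_k}$. Otherwise one uncovered word for each $k=0,\ldots,\nu$ would contradict Lemma 14.

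Fix such a $k$, and put $S=T_k$, $T=T_{k+1}$ and $\Delta=f(T)$. Then $S\ge1$ and

$$
\eta\le f(S)\le\theta\Delta,\qquad \Delta\le\theta,\qquad \mathcal W_T\text{ is covered by }\mathcal W_S. \tag{11}
$$

**Step 2: Divide a trajectory into pieces.** Choose a word $\Phi(\ell,0)$ with $\ell\le T$, and unit vectors $x=Px$ and $p=Qp$, such that $p^*\Phi(\ell,0)x\ge\Delta/2$. Put

$$
x_t=\Phi(t,0)x,\qquad p_t^*=p^*\Phi(\ell,t),\qquad u_t=\operatorname{Re}\,p_t^*Qx_t.
$$

Then $\|x_t\|,\|p_t\|\le m$ and $\|Qx_t\|,\|Pp_t\|\le\Delta$. Also $u_0=0$ and $u_\ell\ge\Delta/2$.

For $a\le b$ and $v=\Phi(b,a)$, the identity $Qv-vQ=QvP-PvQ$ gives

$$
u_b-u_a=\operatorname{Re}\,p_b^*(QvP-PvQ)x_a=\operatorname{Re}\,p_b^*QvPx_a+O(\theta\Delta). \tag{12}
$$

Here we used $|p_b^*PvQx_a|\le m\Delta^2$ and $\Delta\le\theta$.

Let $N=2\nu+1$. If $b-a\le S$, then (11) and (12) give $|u_b-u_a|\lesssim\theta\Delta$. By the choice of $\kappa$, this implies $|u_b-u_a|<\Delta/(4N)$.

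For $0\le i\le N$, let $t_i$ be the first time at which $u_t\ge i\Delta/(2N)$. Each overshoot is less than $\Delta/(4N)$. Hence

$$
u_{t_{i+1}}-u_{t_i}>\frac{\Delta}{4N},\qquad t_{i+1}-t_i>S. \tag{13}
$$

**Step 3: Find a piece that can be undone.** Apply Lemma 14 in decreasing time order. It shows that $x_{t_i}$ is covered by $\{x_{t_j}:j>i\}$ for all but at most $\nu$ indices $i$. Applied in increasing time order, it shows that $p_{t_{i+1}}$ is covered by $\{p_{t_j}:j\le i\}$ for all but at most $\nu$ indices. Some $i\in\{0,\ldots,N-1\}$ therefore has both properties. Fix it, and put $a=t_i$, $b=t_{i+1}$ and $v=\Phi(b,a)$.

For $j>i$ we have $x_{t_j}=\Phi(t_j,b)x_b$. For $j\le i$ we have $p_{t_j}^*=p_a^*\Phi(a,t_j)$. Replace each of these words by its approximation from (11). We obtain matrices $X,Y\in h^2\operatorname{aco}\mathcal W_S$ such that $\xi=Xx_b$ and $\pi^*=p_a^*Y$ satisfy

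$$
\|x_a-\xi\|\lesssim\theta,\qquad \|p_b-\pi\|\lesssim\theta. \tag{14}
$$

Since $\|X\|,\|Y\|\lesssim1$ and $\tau(X),\tau(Y)\lesssim\theta\Delta$, we also have

$$
\|\xi\|,\|\pi\|\lesssim1,\qquad \|Q\xi\|,\|P\pi\|\lesssim\Delta. \tag{15}
$$

For any pair of vectors satisfying (15), the identity $H-QHP=PH+QHQ$ shows that

$$
\pi^*H\xi=\pi^*QHP\xi+O(\theta\Delta)\qquad\text{whenever }\|H\|\lesssim\theta. \tag{16}
$$

By (11), write $v=Z+E$ with $Z\in h\operatorname{aco}\mathcal W_S$ and $\|E\|\le\theta$. Put $W=YEX$, so that $\|W\|\lesssim\theta$. Then

$$
\begin{aligned}
p_b^*QvPx_a&=\pi^*QvP\xi+O(\theta\Delta)&&\text{by (14) and }\tau(v)\le\Delta,\\
&=\pi^*QEP\xi+O(\theta\Delta)&&\text{since }\tau(Z)\lesssim\theta\Delta,\\
&=p_a^*Wx_b+O(\theta\Delta)&&\text{by (16).}
\end{aligned} \tag{17}
$$

The final expression pairs an earlier covector with a later state. This is the order controlled by cyclic averages.

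**Step 4: Close the loop.** For $a<t\le b$, put $H_t=\Phi(t-1,a)\,W\,\Phi(b,t)$. Then $\|H_t\|\lesssim\theta$ and $p_a^*Wx_b=p_{t-1}^*H_tx_t$. Apply (16) to the pair $p_{t-1},x_t$ to get

$$
|p_a^*Wx_b|\lesssim\tau(H_t)+\theta\Delta. \tag{18}
$$

By (13), $W=Y(v-Z)X$ is a linear combination of words $z$ of length at most $3(b-a)$. The total modulus of its coefficients is at most $h^4(1+h)$.

For each such $z$, apply the hypothesis of (a) to the word $zv$. Keeping only the positions inside $v$ gives

$$
\sum_{t=a+1}^b\tau\big(\Phi(t-1,a)\,z\,\Phi(b,t)\big)\le4(b-a)\eta.
$$

Since $\tau$ is a seminorm, $\operatorname{avg}_{a<t\le b}\tau(H_t)\lesssim\eta\le\theta\Delta$. Combining (12), (13), (17) and (18) yields $\Delta/(4N)\lesssim\theta\Delta$. Thus $1\lesssim\nu\theta$, a contradiction. ∎

## Appendix C. Proof of Proposition 13(b): Averages over Pairs of Times

We show that $\sup f\le2h^2\theta^{-2}\eta$. If $2h\eta>\theta^2$, this follows from $f\le m$. Otherwise suppose for contradiction that $\sup f>\eta/\theta$. Let $T_*$ be the least integer with $f(T_*)>\eta/\theta$, and put $\Delta=f(T_*)$. By (10),

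$$
\eta\le\theta\Delta,\qquad \Delta\le2h\eta/\theta\le\theta,\qquad f(2T_*)\lesssim\Delta. \tag{19}
$$

Let $I_l=\{2^l,\ldots,2^{l+1}-1\}$. Fix any sequence, a unit vector $x=Px$, and $k\ge0$ with $2^k\le T_*$. Put $x_t=\Phi(t,0)x$. Our main claim is

$$
\operatorname*{avg}_{t\in I_k}\|Qx_t\|\lesssim\nu\theta\Delta. \tag{20}
$$

Put $y_t=Px_t$. For $0\le j,l\le k$, define

$$
\mathcal Z_l=\Big\{\operatorname*{avg}_{t\in I_l}c_ty_t:\ |c_t|\le1\Big\},\qquad
\psi_j(y)=\sup\ \operatorname*{avg}_{d\le t<d+2^j}\|Q\Phi'(t,0)y\|.
$$

The supremum ranges over integers $0\le d\le2^j$ and over all sequences in the family, whose transition matrices are denoted by $\Phi'$. Each $\psi_j$ is a seminorm, and (19) gives

$$
\psi_j(y)\le m\|y\|,\qquad \psi_j(Py)\lesssim\Delta\|y\|. \tag{21}
$$

**Step 1: Late states transfer little under any continuation.** We show that

$$
\psi_j(z)\lesssim\theta\Delta\qquad\text{for }z\in\mathcal Z_l\text{ and }j\le l\le k. \tag{22}
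$$

Fix one seminorm $\psi$ in the supremum defining $\psi_j$, with offset $d$. Divide $I_l$ into intervals of length $2^j$. Let $I'$ be one of them, and let $I$ be the immediately preceding interval of that length. For $s\in I$ and $t\in I'$,

$$
y_t=\Phi(t,s)y_s-Q\Phi(t,s)y_s+P\Phi(t,s)Qx_s.
$$

Apply $\psi$ and average over $s$ and $t$.

- For the first term, fix $t$. Follow the original sequence until time $t$, and then the sequence defining $\psi$. The intervals $I$ and $[t+d,t+d+2^j)$ are neighbouring, so the contribution is at most $m\eta$.
- The second term contributes at most $m^2\eta$, because $I$ and $I'$ are neighbouring.
- The third contributes $O(\Delta^2)$, by (19) and (21).

Thus $\operatorname{avg}_{t\in I_l}\psi(y_t)\lesssim\theta\Delta$. This bounds $\psi$ on $\mathcal Z_l$, and taking the supremum proves (22).

**Step 2: Connect the scales by few jumps.** Call a pair $l<j$ *good* if

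$$
\operatorname*{avg}_{s\in I_l,\ t\in I_j}\|Q\Phi(t,s)y_s\|\lesssim\theta\Delta. \tag{23}
$$

Every pair $(l,l+1)$ is good, because $I_l$ neighbours both halves of $I_{l+1}$.

A pair $l<j$ is also good if every vector of $\mathcal Z_l$ is covered by $\mathcal Z_j\cup\cdots\cup\mathcal Z_k$. Indeed, the covering errors lie in the range of $P$. So (21) and (22) give $\psi_j\lesssim\theta\Delta$ on $\mathcal Z_l$. Apply Auerbach's lemma to $\mathbb C^n/\ker\psi_j$. It gives at most $n$ linear functionals $\lambda_i$ with $|\lambda_i|\le\psi_j\le\sum_i|\lambda_i|$. Choosing phases in the definition of $\mathcal Z_l$, we obtain

$$
\operatorname*{avg}_{s\in I_l}\psi_j(y_s)\le\sum_i\operatorname*{avg}_{s\in I_l}|\lambda_i(y_s)|=\sum_i\sup_{z\in\mathcal Z_l}|\lambda_i(z)|\lesssim\theta\Delta.
$$

For each $s$, use the original sequence after time $s$, with $d=2^j-s$, in the definition of $\psi_j(y_s)$. This proves (23).

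Now put $k_0=k$. Given $k_i$, let $k_{i+1}$ be the largest $l<k_i$ for which $\mathcal Z_l$ contains a vector not covered by $\mathcal Z_{k_i}\cup\cdots\cup\mathcal Z_k$. Stop if there is no such $l$. None of these vectors is covered by the ones found before it, so Lemma 14 stops the process after $q\le\nu$ steps.

Delete repetitions from the list

$$
0,\ k_q,\ k_q+1,\ k_{q-1},\ \ldots,\ k_1,\ k_1+1,\ k_0,
$$

which is just $0,k_0$ if $q=0$. We obtain indices $0=l_0<\cdots<l_N=k$ with $N\le2\nu+1$. Every consecutive pair is good.

**Step 3: Telescope.** Choose $t_i$ independently and uniformly from $I_{l_i}$. Thus $t_0=1$. Put $v_i=\Phi(t_{i+1},t_i)$ and $\zeta_i=Q\Phi(t_N,t_i)Qx_{t_i}$. Then $\zeta_N=Qx_{t_N}$, $\|\zeta_0\|\le m\eta$, and

$$
\zeta_{i+1}-\zeta_i=Q\Phi(t_N,t_{i+1})(Qv_iP-Pv_iQ)x_{t_i}.
$$

The term containing $Qv_iP$ has expected norm $O(\theta\Delta)$ by (23). The other term has norm $O(\Delta^2)$ by (19). Summing proves (20).

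**Step 4: Reverse time.** Take any word $\Phi(\ell,0)$ with $1\le\ell\le T_*$, and extend it arbitrarily to a sequence. The intervals $I_k$ with $2^k\le\ell$ cover $\{1,\ldots,\ell\}$ and have total length less than $2\ell$. Summing (20) over an orthonormal basis of the range of $P$ therefore gives

$$
\operatorname*{avg}_{0\le t\le\ell}\tau(\Phi(t,0))\lesssim\nu\theta\Delta.
$$

The adjoint family, with $P$ and $Q$ exchanged, satisfies the same hypothesis by time reversal. It also has the same function $f$. Hence the same bound holds for $\operatorname{avg}_{0\le t\le\ell}\tau(\Phi(\ell,t))$.

By (10), $\tau(\Phi(\ell,0))\le m\tau(\Phi(\ell,t))+m\tau(\Phi(t,0))$ for every $t$. Average over $t$ and take the supremum over words. This gives $\Delta\lesssim\nu\theta\Delta$, a contradiction. ∎

## Appendix D. Proof of Theorems 6 and 8: Lower Bounds

Fix $g\in[1,K)$ and a real $2\times2$ matrix $\Omega$ with $\Omega+\Omega^\top\preceq-2bI$, where $0<b<1$. Let $N$ be a large integer and put $T_j=N^{2j}$. For $1\le j<n$, let $U_j$ equal $\exp(\Omega/T_j)$ on coordinates $j,j+1$ and zero elsewhere. Then $\|U_j\|\le e^{-b/T_j}$, and its off-diagonal entries are $O(1/T_j)$. Constants in this appendix depend only on $\Omega$ and $b$.

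Put $\Sigma=\operatorname{diag}(g,g^2,\ldots,g^n)$ and $\mathcal J=\{\Sigma U_j\Sigma^{-1}:1\le j<n\}$. The $(n,1)$ entry of $U_{n-1}^{T_{n-1}}\cdots U_1^{T_1}$ is $(e^\Omega)_{21}^{\,n-1}$. Therefore

$$
M(\mathcal J)\ge\big(g\,|(e^\Omega)_{21}|\big)^{n-1}. \tag{24}
$$

To bound $K_{\rm res}$, fix a word in the $U_j$, its lift $\mathsf U$, and $r=1+\delta>1$. The operator $\mathsf R=\delta(rI-\mathsf U)^{-1}$ is a contraction. Let $i$ be the least index with $\delta T_i>1/N$, or $i=n-1$ if there is none. Then

$$
\delta T_j\le1/N\quad(j<i),\qquad \delta T_j\ge N\quad(j>i).
$$

**Fast coordinates are negligible.** Let $\Pi$ project onto the first $i-1$ coordinates at each time. Suppose $i\ge2$, since otherwise $\Pi=0$. Put $b'=1-e^{-2b}$.

Each $U_j$ with $j\ge i$ annihilates these coordinates. For $j<i$, we have $\|U_j\|^2\le1-b'/T_{i-1}$. Since $N\delta\le1/T_{i-1}\le1$, it follows that

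$$
\operatorname{Re}\langle(rI-\mathsf U)y,y\rangle\ge\tfrac12\big(\|y\|^2-\|\mathsf Uy\|^2\big)\ge\tfrac12b'N\delta\|\Pi y\|^2.
$$

For $y=\mathsf Rx$, the left side is at most $\delta\|x\|^2$. Hence $\|\Pi\mathsf R\|=O(N^{-1/2})$. The same argument for adjoints gives $\|\mathsf R\Pi\|=O(N^{-1/2})$.

**Slow couplings are negligible.** Replace each $U_j$ with $j>i$ by its diagonal part, which is still a contraction. The lift changes by $O(\delta/N)$. By the resolvent identity, the resulting normalized resolvent $\mathsf R'$ satisfies $\|\mathsf R-\mathsf R'\|=O(1/N)$.

Consequently $\mathsf R$ is within $O(N^{-1/2})$ of the contraction $(I-\Pi)\mathsf R'(I-\Pi)$. This contraction is block diagonal for the coordinate groups $\{i,i+1\},\{i+2\},\ldots,\{n\}$, and it vanishes on the remaining coordinates. Its conjugate by $\Sigma$ thus has norm at most $g$. All estimates are uniform in the word and in $\delta$, so

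$$
K_{\rm res}(\mathcal J)\le g+O(g^{n-1}N^{-1/2})\le K
$$

for sufficiently large $N$.

For Theorem 8, take

$$
\Omega=\begin{bmatrix}-b&-\pi/2\\ \pi/2&-b\end{bmatrix},\qquad (e^\Omega)_{21}=e^{-b}.
$$

For Theorem 6, take $n=L$ and

$$
\Omega=\begin{bmatrix}-1&0\\ 2-2b&-1\end{bmatrix},\qquad (e^\Omega)_{21}=(2-2b)/e.
$$

In the second case the matrices are lower triangular with diagonal entries in $[0,1)$. Letting $b\downarrow0$ and $g\uparrow K$ in (24) proves both lower bounds. ∎

## Appendix E. Proofs of Corollaries 9–11

**Corollary 9.** Normalize $\hat\rho(\mathcal J)=1$. Since $\rho_\varepsilon\le a_1+\varepsilon$ for all $\varepsilon$, condition (b) is equivalent to $K_{\rm ps}<\infty$. Theorem 8 gives (a)$\Leftrightarrow$(b) for $n\ge2$, and both conditions always hold for $n=1$. Taking $\mathcal J'=\mathcal J+\varepsilon\mathbb B$ gives (c)$\Rightarrow$(b). By monotonicity, (b) gives the upper estimate in (c).

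For the lower estimate we use Theorem A of Bochi (2003): there is a constant $C_n$ such that every family $\mathcal S$ satisfies

$$
a_n(\mathcal S)\le C_n\,\hat\rho(\mathcal S)\,a_1(\mathcal S)^{n-1}.
$$

Assume (a), write $M=M(\mathcal J)$, and let $d_H(\mathcal J,\mathcal J')\le\varepsilon$ be small. Expanding products shows that corresponding words of length $\ell$ differ by at most $M((1+M\varepsilon)^\ell-1)$. Choose $c_1>0$, depending only on $M$ and $n$, so that this is at most $1/2$ for all $\ell\le nT$, where $T=\lfloor c_1/\varepsilon\rfloor$.

Let $\mathcal S$ consist of the words of length $T$ in $\mathcal J'$. Then $a_1(\mathcal S)\le M+1/2$. Also $a_n(\mathcal S)\ge1/2$, because $a_{nT}(\mathcal J)\ge1$. Thus $\hat\rho(\mathcal J')^T=\hat\rho(\mathcal S)$ is bounded below by a positive constant independent of $\varepsilon$. It follows that $\hat\rho(\mathcal J')\ge1-O(\varepsilon)$. ∎

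**Corollary 10.** Integrate the Jacobian along the segment joining the two iterates. This gives $z_t-z_t'=\bar J_t(z_{t-1}-z_{t-1}')$, with $\bar J_t$ in the closed convex hull of $\mathcal J$. By multilinearity,

$$
\|\bar J_t\cdots\bar J_1\|\le a_t(\mathcal J)\le r^tM(\mathcal J/r).
$$

Now apply (4) to $\mathcal J/r$. ∎

**Corollary 11.** For $1<r\le2$, homogeneity gives

$$
K_{\rm ps}(\mathcal J/r)=\sup_{\varepsilon>0}\frac{\rho_\varepsilon(\mathcal J)-r}{\varepsilon}. \tag{25}
$$

If $a_t=O(t^\sigma)$, then $M(\mathcal J/r)=O((r-1)^{-\sigma})$. Proposition 3 and (25) give $\rho_\varepsilon\le r+O(\varepsilon(r-1)^{-\sigma})$. Taking $r-1=\varepsilon^{1/(1+\sigma)}$ proves the first implication.

For the second, choose $C$ such that $\rho_\varepsilon-1\le C(\varepsilon^{1/(1+\sigma)}+\varepsilon)$ for all $\varepsilon>0$. The quotient in (25) can be positive only if $\varepsilon\ge c_2(r-1)^{1+\sigma}$, for some $c_2>0$ independent of $r$. It is always at most $C(\varepsilon^{-\sigma/(1+\sigma)}+1)$. Hence $K_{\rm ps}(\mathcal J/r)=O((r-1)^{-\sigma})$.

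Theorem 5 or Theorem 8 now gives

$$
a_t\le r^tM(\mathcal J/r)=O\big(r^t(r-1)^{-(L-1)\sigma}\big).
$$

Take $r=1+1/t$. ∎

## Appendix F. Proof of Proposition 3: Elementary Comparisons

Perturbing a member of $\mathcal J$ by a suitable scalar matrix shows that $\rho_\varepsilon\ge\varepsilon$. Letting $\varepsilon\to\infty$ gives $K_{\rm ps}\ge1$. Since $\|\mathsf S_w^k\|\le M$ for all $k$, the Neumann series gives $K_{\rm res}\le M$.

Suppose $r-1>K_{\rm res}\varepsilon$. The lift of a word in $\mathcal J+\varepsilon\mathbb B$ is within $\varepsilon$ of the lift of a word in $\mathcal J$. By a Neumann series, its resolvent at $r$ is bounded independently of the word. For a word of length $T$, the corner block of that resolvent is $r^{-T-1}$ times the perturbed product. Hence $\rho_\varepsilon\le r$, which proves $K_{\rm ps}\le K_{\rm res}$.

Finally, let $\mathcal J=\{J\}$. Every $z$ is an eigenvalue of a perturbation of $J$ of norm $\sigma_{\min}(zI-J)$. This gives $K(J)\le K_{\rm ps}$. If $K(J)<\infty$, each lifted resolvent is a finite section of the Toeplitz operator with symbol $(rI-\zeta J)^{-1}$, $|\zeta|=1$. Its norm is at most $K(J)/(r-1)$, so $K_{\rm res}\le K(J)$. ∎
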